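# Linear Sketching over $\mathbb F_2$ with Optimal Error Dependence under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to constant factors, the cost of replacing a one-way protocol for an XOR-function by a linear sketch with almost the same error, when inputs are uniformly distributed. Let $f$ be a Boolean function on $\mathbb F_2^n$, and suppose that $f(x+y)$ has a $c$-bit one-way protocol with error $\delta$. We show that for every $\epsilon\in(0,1]$ the function $f$ has an $\mathbb F_2$-sketch of dimension at most $13c/\epsilon$ with error $(1+\epsilon)\delta$. The theorem of Kannan, Mossel, Sanyal and Yaroslavtsev multiplies the error by 3, and a bound of Sanyal multiplies it by a constant larger than 2.

The dimension $O(c/\epsilon)$ is optimal whenever $(1+2\epsilon)\delta\le 1/2$ and $c\ge 12\log(1/(\delta\epsilon))$. We also show that the overhead in dimension tends to 1 as the permitted error factor grows. For entanglement-assisted protocols with $q$ qubits we obtain error $(1+\epsilon)\delta$ with dimension $O(q/\epsilon^2)$.

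## 1 Introduction

A linear sketch stores a few linear measurements of its input. Sketches can be updated in place and added together, which makes them a standard tool for streaming and distributed computation. They are also easier to analyze than general algorithms, so a theorem that converts algorithms into sketches is a source of lower bounds. The strength of these bounds depends on how much space and accuracy the conversion gives up.

In this paper we find the optimal trade-off between these two losses for sketches over $\mathbb F_2$ and uniformly random inputs. Throughout, $f:\mathbb F_2^n\to\{+1,-1\}$, and $f^+(x,y)=f(x+y)$ is its XOR-function.

**Definition 1.1** ($\mathbb F_2$-sketching). $\mathcal D^{lin,U}_\delta(f)$ is the least $d$ such that some function of $d$ parities of $z$ differs from $f(z)$ on at most a $\delta$ fraction of inputs $z$.

**Definition 1.2** (One-way communication). Alice and Bob hold independent uniform $x,y\in\mathbb F_2^n$. $\mathcal D^{\to,U}_\delta(f^+)$ is the least $c$ such that a $c$-bit message from Alice lets Bob compute $f(x+y)$ with error probability at most $\delta$.

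Alice can always send a sketch, so $\mathcal D^{\to,U}_\delta(f^+)\le\mathcal D^{lin,U}_\delta(f)$. Kannan, Mossel, Sanyal and Yaroslavtsev [KMSY18] proved a converse through the approximate Fourier dimension $\dim_\xi(f)$, defined in Section 2.2:

$$\mathcal D^{lin,U}_{(1-\xi)/2}(f)\ \le\ \dim_\xi(f)\ \le\ 6\,\mathcal D^{\to,U}_{(1-\xi)/6}(f^+).\tag{1}$$

This conversion triples the error. Sanyal [San16] obtained any constant error factor larger than 2, with a constant overhead in dimension. Neither statement applies nontrivially to protocols with error $1/4$ or more. Our main result covers every error level and lets the error factor approach 1. Logarithms are binary, and $h$ is the binary entropy function.

**Theorem 1.3.** Let $0<\delta<1/2$ and $c=\mathcal D^{\to,U}_\delta(f^+)$. For all $0<\epsilon\le1$ and $K>1$:

$$1.\ \ \mathcal D^{lin,U}_{(1+\epsilon)\delta}(f)\le\frac{13c}{\epsilon},\qquad 2.\ \ \mathcal D^{lin,U}_{\delta+\epsilon}(f)\le\frac{c\ln2}{\epsilon},\qquad 3.\ \ \mathcal D^{lin,U}_{K\delta}(f)\le\frac{c}{1-h\left(\frac1{2K}\right)}.$$

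The dependence on $\epsilon$ cannot be improved.

**Theorem 1.4.** Let $0<\epsilon\le1$ and $\delta>0$ satisfy $(1+2\epsilon)\delta\le1/2$. For every integer $c\ge12\log\frac1{\delta\epsilon}$ there is a Boolean function $f$ with

$$\mathcal D^{\to,U}_\delta(f^+)\le c\qquad\text{and}\qquad\mathcal D^{lin,U}_{(1+\epsilon)\delta}(f)\ge\frac{c}{128\,\epsilon}.$$

In particular, some loss in error is necessary. Fix $\delta\in(0,1/2)$, let $c$ be large and take $\epsilon=2^{-c/12}/\delta$. Then matching the error of a $c$-bit protocol exactly can require dimension $2^{\Omega(c)}$.

### Previous work and our results

Theorem 1.3 follows from Theorem 3.2, which bounds communication by sums over the sketching errors in all dimensions.

**Approximate Fourier dimension.** Theorem 3.2 gives $\mathcal D^{\to,U}_\delta(f^+)=\Omega_{\delta,\xi}(\dim_\xi(f))$ for all $0<\delta<(1-\sqrt\xi)/2$. This is the error threshold up to which [KMSY18] prove a lower bound for sketches. At $\delta=(1-\xi)/6$ it recovers (1) with 4 in place of 6.

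**Small error.** Montanaro and Osborne [MO09] showed that sketching and one-way communication have equal cost at zero error. Part 3 of Theorem 1.3 is a robust form of this equality, since its overhead is $1+O((\log K)/K)$ as $K\to\infty$.

**Small advantage.** The advantage of an algorithm with error $\delta$ is $\rho=1-2\delta$. By Part 2, a $c$-bit protocol with advantage $\rho$ gives a sketch of dimension at most $3c/\rho$ with advantage $\rho/2$. Theorem 1.4 with $\epsilon=\rho/(2-2\rho)$ shows that $\Omega(c/\rho)$ can be necessary when $\rho\le1/2$ and $c\ge12\log(4/\rho)$.

**Quantum protocols.** Quantum one-way protocols under product distributions are known to admit classical simulations with increased error [BJL23]. For XOR-functions on uniform inputs we show directly that $q$ qubits, even with prior entanglement, can be replaced by $12q/\epsilon^2$ parities at error factor $1+\epsilon$. We do not know whether the exponent 2 is needed here.

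**Other previous work.** Part 1 of Theorem 3.2 refines the information-theoretic approach of [San16, KMSY18]. It is related to the entropic proof [IMR14] of Chang's lemma [Cha02] and to Nayak's bound for random access codes [Nay99]. Hosseini, Lovett and Yaroslavtsev [HLY19] used Chang's lemma to obtain sketches from protocols with many players. For two players, arguments of this kind give overhead $1/\epsilon^2$.

To reach $1/\epsilon$ we use nonnegative combinations of Riesz products. This idea comes from Lee's proof [Lee17] of Bloom's refinement [Blo16] of Chang's lemma. We apply it to the error of a fixed decoder for Bob, viewed as a function of Alice's input. This function has small spectral norm, and its averages over affine subspaces are bounded below by sketching errors.

The worst-case conjecture of [KMSY18] is not addressed in this paper.

**Organization.** Section 2 fixes notation and Section 3 proves Theorem 1.3. Section 4 treats quantum protocols and affine extractors, and Section 5 treats random streams. Theorem 1.4 is proved in Appendix A.

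## 2 Preliminaries

### 2.1 Communication complexity

Under a fixed input distribution, random coins can be fixed without increasing the error. A $c$-bit protocol is therefore a map $M:\mathbb F_2^n\to\{0,1\}^c$ together with *decoders* $b_m:\mathbb F_2^n\to\{+1,-1\}$, one for each message $m$. Bob outputs $b_{M(x)}(y)$.

For $w\in[0,1]$ define

$$\Phi(w)=1-h\Big(\frac{1-\sqrt w}2\Big)=\frac1{\ln2}\sum_{k\ge1}\frac{w^k}{2k(2k-1)}.$$

The series shows that $\Phi$ is increasing and convex, and that $\Phi(w)\ge w/(2\ln2)$.

**Fact 2.1.** If $X$ is a uniform sign and $R$ is any discrete random variable, then $I(X;R)\ge\Phi\big(\mathbb E[\mathbb E[X|R]^2]\big)$.

Indeed, $I(X;R)=\mathbb E\,\Phi(\mathbb E[X|R]^2)$, and Jensen's inequality applies.

### 2.2 Fourier analysis

Write $\chi_S(x)=(-1)^{S\cdot x}$ and $\hat f(S)=\mathbb E[f\chi_S]$. Norms are taken with respect to the uniform probability measure. For a subspace $W\le\mathbb F_2^n$ let

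$$g_W(z)=\mathbb E_{v\in W^\perp}f(z+v)=\sum_{S\in W}\hat f(S)\chi_S(z).$$

The parities in $W$ reveal exactly the coset $z+W^\perp$, and the best guess for $f$ is its majority value on that coset. Together with Parseval's identity this gives the following.

**Fact 2.2.** The best sketch using the parities in $W$ has error $(1-\mathbb E|g_W|)/2$. Moreover, $\mathbb E g_W^2=\sum_{S\in W}\hat f(S)^2$.

**Definition 2.3** (Approximate Fourier dimension [KMSY18]). $\dim_\xi(f)$ is the least dimension of a subspace $W$ with $\sum_{S\in W}\hat f(S)^2\ge\xi$.

## 3 $\mathbb F_2$-sketching over the uniform distribution

**Definition 3.1** (Error profile). For $0\le j\le n$, let $\delta_j=\delta_j(f)$ be the least error of a $j$-dimensional sketch for $f$.

Thus $1/2\ge\delta_0\ge\dots\ge\delta_n=0$, and $\delta_j>\gamma$ if and only if $j<\mathcal D^{lin,U}_\gamma(f)$. The next theorem charges a protocol for every dimension in which it outperforms all sketches.

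**Theorem 3.2.** Let $0<\delta<1/2$, $\rho=1-2\delta$, $c=\mathcal D^{\to,U}_\delta(f^+)$ and $d=\mathcal D^{lin,U}_\delta(f)$. Then:

1. $\displaystyle c\ge\sum_{j=0}^{d-1}\Big(1-h\Big(\frac{\delta}{2\delta_j}\Big)\Big)$. Also, $\displaystyle c\ge\dim_\xi(f)\cdot\Phi\Big(\frac{\rho^2-\xi}{1-\xi}\Big)$ for all $0<\xi<\rho^2$.

2. $\displaystyle c\ge\sum_{j=0}^{d-1}\log\frac{1-\delta}{1-\delta_j}$.

3. $\displaystyle c\ge\frac1{13}\sum_{j=0}^{d-1}\min\Big\{1,\ \frac{\delta_j}{\delta}-1\Big\}$.

*Proof.* Fix a $c$-bit protocol $(M,\{b_m\})$ with error at most $\delta$.

**Part 1.** We show that if the protocol outperforms a given sketch, then its message carries information about a further parity. Write $x_W$ for the values on $x$ of the parities in $W$.

**Lemma 3.3.** For every proper subspace $W$ there are $S\notin W$ and $\eta\in[0,1]$ such that

$$I(\chi_S(x);M\mid x_W)\ge\Phi(\eta^2)\qquad\text{and}\qquad\rho\le\mathbb E\sqrt{g_W^2+\eta^2(1-g_W^2)}.$$

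*Proof.* Let $V=W^\perp$ and fix a complement $V'$ of $V$. Write

$$x=x_0+v,\qquad y=x_0+z_0+u,\qquad x_0,z_0\in V',\quad u,v\in V.$$

The variables $x_0,z_0,u,v$ are independent and uniform, and $x_0$ carries the same information as $x_W$. Put $R=(x_0,M)$ and

$$\eta^2=\max_{\chi\ne1}\mathbb E\big[\mathbb E[\chi(v)|R]^2\big],$$

where $\chi$ ranges over the nontrivial characters of $V$.

A maximizing $\chi$ is the restriction of some $\chi_S$ with $S\notin W$. We have $\chi_S(x)=\chi_S(x_0)\chi(v)$, and $\chi(v)$ is independent of $x_0$. Hence Fact 2.1 gives

$$I(\chi_S(x);M\mid x_W)=I(\chi(v);R)\ge\Phi(\eta^2).$$

Now fix $z_0$ and define $\varphi:V\to\{+1,-1\}$ by $\varphi(w)=f(z_0+w)$. Its mean is $g=g_W(z_0)$. Bob must guess $\varphi(v+u)$, and his answer is a function of $(R,u)$. His advantage is therefore at most $\mathbb E|Y|$, where

$$Y=\mathbb E[\varphi(v+u)\mid R,u]=\sum_\chi\hat\varphi(\chi)\,\chi(u)\,\mathbb E[\chi(v)|R].$$

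Since $u$ is independent of $R$, Parseval's identity gives $\mathbb EY^2\le g^2+\eta^2(1-g^2)$. Use $\mathbb E|Y|\le\sqrt{\mathbb EY^2}$ and average over $z_0$. ∎

Start from $W_0=\{0\}$. Apply the lemma to $W_j$ to obtain $S_j$ and $\eta_j$, and set $W_{j+1}=W_j+\mathrm{span}(S_j)$. By the chain rule,

$$c\ge I(x;M)\ge\sum_{j=0}^{n-1}\Phi(\eta_j^2).\tag{2}$$

For $a,\eta\in[0,1]$ we have $\sqrt{a^2+\eta^2(1-a^2)}\le a+\eta(1-a)$, because the squares differ by $2a(1-a)\eta(1-\eta)$. Taking $a=|g_{W_j}|$ and using Fact 2.2, we get

$$1-2\delta\le1-2(1-\eta_j)\delta_j.$$

So $\eta_j\ge1-\delta/\delta_j>0$ for $j<d$. Substituting in (2) gives the first bound.

For $j<\dim_\xi(f)$ we have $\mathbb Eg_{W_j}^2<\xi$. The lemma and Jensen's inequality then give $\rho^2\le\xi+\eta_j^2(1-\xi)$. Substituting in (2) gives the second bound.

**Part 2.** For a decoder $b:\mathbb F_2^n\to\{+1,-1\}$ define

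$$e_b(x)=\Pr_y[b(y)\ne f(x+y)]=\frac12-\frac12\sum_S\hat f(S)\hat b(S)\chi_S(x).\tag{3}$$

This is defined for every $x$, including inputs on which the protocol does not use $b$. The error of the protocol is $\mathbb E_x\,e_{b_{M(x)}}(x)$.

**Proposition 3.4.** The average of $e_b$ over any affine subspace of codimension at most $j$ is at least $\delta_j$.

*Proof.* Let the subspace be $x_0+W^\perp$, where $\dim W\le j$. The average of $1-2e_b$ over it is

$$\mathbb E_y[b(y)g_W(x_0+y)]\le\mathbb E|g_W|\le1-2\delta_j.\qquad∎$$

The next lemma turns bounds on such averages into bounds on moments.

**Lemma 3.5.** Let $A$ be an affine subspace. Suppose that $p:A\to\mathbb R$ can be written as $p=a+\sum_Sa_S\chi_S$ with $a\ge\sum_S|a_S|$. Suppose also that for each $0\le i<k$, the average of $p$ over every affine subspace of codimension at most $i$ in $A$ is at most $\lambda_i$. Then $p\ge0$ and

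$$\mathbb E_{x\in A}\,p(x)^k\le\lambda_0\lambda_1\cdots\lambda_{k-1}.$$

*Proof.* Write

$$p=\Big(a-\sum_S|a_S|\Big)+\sum_{S:\,a_S\neq0}|a_S|\big(1+\mathrm{sgn}(a_S)\chi_S\big).$$

On $A$, each function $1\pm\chi_S$ is either zero or twice the indicator of an affine subspace of codimension at most 1. Hence $p\ge0$. Expanding the $i$-th power gives $p^i=\sum_Bw_B\mathbf 1_B$, where $w_B\ge0$ and each $B$ is an affine subspace of codimension at most $i$ in $A$. Therefore

$$\mathbb E\,p^{i+1}=\sum_Bw_B\,\mathbb E[\mathbf 1_B\,p]\le\lambda_i\sum_Bw_B\,\mathbb E\mathbf 1_B=\lambda_i\,\mathbb E\,p^i.$$

The claim follows by induction on $i$. ∎

Let $p_m=1-e_{b_m}$. By Cauchy–Schwarz, $\sum_S|\hat f(S)\hat b_m(S)|\le1$. So (3) and Proposition 3.4 show that Lemma 3.5 applies to $p_m$ with $A=\mathbb F_2^n$, $a=1/2$ and $\lambda_i=1-\delta_i$. For every $1\le k\le n$, Jensen's inequality now gives

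$$(1-\delta)^k\le\mathbb E_x\,p_{M(x)}(x)^k\le\sum_m\mathbb E_x\,p_m(x)^k\le2^c\prod_{j=0}^{k-1}(1-\delta_j).\tag{4}$$

Taking $k=d$ proves Part 2, the case $d=0$ being trivial.

**Part 3.** When $\delta$ is small, the bound in Part 2 loses a factor of $\delta$. We avoid this by first conditioning on a coarse sketch, after which the nonconstant part of (3) has spectral norm $O(\delta)$.

Let $t=\mathcal D^{lin,U}_{2\delta}(f)\le d$. Since $\delta_j>2\delta$ for $j<t$, Part 1 gives

$$t\le\frac c{1-h(1/4)}\le5.3\,c.\tag{5}$$

If $t=d$ we are done, so assume $t<d$. Fix a $t$-dimensional subspace $W$ and a function $g:\mathbb F_2^n\to\{+1,-1\}$, constant on the cosets of $W^\perp$, with $\Pr[f\ne g]\le2\delta$.

For each coset $A$ of $W^\perp$ define the decoder $g_A(y)=g(x+y)$, where $x$ is any point of $A$. Then $e_{g_A}\le2\delta$ on $A$. Set

$$b_{m,A}=\begin{cases}b_m&\text{if }\Pr_y[b_m(y)\ne g_A(y)]\le4\delta,\\ g_A&\text{otherwise.}\end{cases}$$

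In the second case the triangle inequality gives $e_{b_m}>2\delta$ throughout $A$. Hence in both cases

$$e_{b_{m,A}}(x)\le\min\{e_{b_m}(x),\,6\delta\}\qquad\text{for all }x\in A.\tag{6}$$

The spectra of $g$ and $g_A$ lie in $W$. So for $b=b_{m,A}$,

$$\frac12\sum_{S\notin W}|\hat f(S)\hat b(S)|\le\frac12\|f-g\|_2\,\|b-g_A\|_2\le\frac12\sqrt{8\delta}\sqrt{16\delta}<6\delta.\tag{7}$$

Define $p_{m,A}=12\delta-e_{b_{m,A}}$ on $A$. The characters $\chi_S$ with $S\in W$ are constant on $A$, and all others have mean zero on $A$. By (3),

$$p_{m,A}=a+\frac12\sum_{S\notin W}\hat f(S)\hat b_{m,A}(S)\chi_S,$$

where $a$ is the mean of $p_{m,A}$ on $A$. By (6), $a\ge6\delta$. Together with (7), this verifies the first hypothesis of Lemma 3.5.

An affine subspace of codimension at most $i$ in $A$ has codimension at most $t+i$ in $\mathbb F_2^n$. By Proposition 3.4, the second hypothesis holds with $\lambda_i=12\delta-\delta_{t+i}$.

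Let $A(x)$ be the coset containing $x$. By (6), $\mathbb E_x\,p_{M(x),A(x)}(x)\ge11\delta$. We now argue as in (4), summing over messages and averaging over cosets:

$$(11\delta)^{d-t}\le\mathbb E_A\sum_m\mathbb E_{x\in A}\,p_{m,A}(x)^{d-t}\le2^c\prod_{j=t}^{d-1}(12\delta-\delta_j).$$

Take logarithms and use $-\ln(1-s)\ge s$ with $s=(\delta_j-\delta)/(11\delta)\in(0,1/11]$. This gives

$$\sum_{j=t}^{d-1}\Big(\frac{\delta_j}\delta-1\Big)\le11\ln2\cdot c\le7.7\,c.$$

Adding (5) proves Part 3. ∎

*Proof of Theorem 1.3.* In each part let $k$ be the sketch complexity to be bounded. Then $k\le d$, and we keep only the terms $j<k$ in Theorem 3.2.

1. Here $\delta_j/\delta-1>\epsilon$, so Part 3 of Theorem 3.2 gives $k\epsilon\le13c$.
2. Here $\ln\frac{1-\delta}{1-\delta_j}\ge\delta_j-\delta>\epsilon$, so Part 2 of Theorem 3.2 gives $k\epsilon\le c\ln2$.
3. Here $\frac\delta{2\delta_j}<\frac1{2K}$, so Part 1 of Theorem 3.2 gives $k\big(1-h(\frac1{2K})\big)\le c$. ∎

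**Corollary 3.6.** For $0<\xi<1$ we have $\mathcal D^{\to,U}_{(1-\xi)/6}(f^+)\ge\dim_\xi(f)/4$.

*Proof.* Here $\rho^2\ge1-\frac23(1-\xi)$, so $\frac{\rho^2-\xi}{1-\xi}\ge\frac13$. Also $\Phi(\frac13)\ge(\frac16+\frac1{108})/\ln2>\frac14$. Apply Part 1 of Theorem 3.2. ∎

## 4 Applications

### 4.1 Quantum one-way protocols

**Theorem 4.1.** Suppose that $f^+$ has a one-way protocol with $q$ qubits and error at most $\delta\in(0,1/2)$ on uniform inputs. Then Part 1 of Theorem 3.2 and Part 3 of Theorem 1.3 hold with $q$ in place of $c$. If the players share finite-dimensional entanglement, they hold with $2q$ in place of $c$. In either case, for $0<\epsilon\le1$,

$$\mathcal D^{lin,U}_{(1+\epsilon)\delta}(f)\le12q/\epsilon^2.$$

*Proof.* Let $Q$ consist of the message and Bob's share of the entanglement. Standard entropy bounds [Wil17] give $I(x;Q)\le q$ without entanglement and $I(x;Q)\le2q$ with it. Quantum mutual information obeys the chain rule, so it suffices to prove Lemma 3.3 with $Q$ in place of $M$.

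Keep the notation of that proof and let $R=(x_0,Q)$. Let $\sigma_v$ be the state of $R$ given $v$, and put $\sigma=\mathbb E\sigma_v$. Define $\eta^2$ as the supremum of $\mathbb E[\mathbb E[\chi(v)|O]^2]$ over nontrivial characters $\chi$ and projective measurements of $R$ with outcome $O$. By Fact 2.1, data processing and the continuity of $\Phi$, some nontrivial $\chi$ has $I(\chi(v);R)\ge\Phi(\eta^2)$. This gives the first claim of the lemma.

For the second claim, let $X$ be Hermitian. Measuring in its eigenbasis and applying Cauchy–Schwarz gives

$$\big|\mathbb E_v\,\chi(v)\,\mathrm{Tr}(\sigma_vX)\big|\le\eta\sqrt{\mathrm{Tr}(\sigma X^2)}\qquad(\chi\ne1).$$

For $\chi=1$ the same bound holds with 1 in place of $\eta$.

Fix $z_0$. For each $u$, Bob's measurement, controlled on $x_0$, is described by a Hermitian operator $B_u$ on $R$ with $B_u^2\preceq I$. Put $\hat B(\chi)=\mathbb E_u\chi(u)B_u$. Then $\sum_\chi\hat B(\chi)^2=\mathbb E_uB_u^2\preceq I$. By Cauchy–Schwarz over $\chi$, Bob's advantage is

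$$\sum_\chi\hat\varphi(\chi)\,\mathbb E_v\,\chi(v)\,\mathrm{Tr}\big(\sigma_v\hat B(\chi)\big)\le\sqrt{g^2+\eta^2(1-g^2)}.$$

Averaging over $z_0$ proves the lemma.

Finally, for $K=1+\epsilon$,

$$1-h\Big(\frac1{2K}\Big)=\Phi\Big(\frac{\epsilon^2}{(1+\epsilon)^2}\Big)\ge\frac{\epsilon^2}{8\ln2}.$$

The last claim follows because $16\ln2<12$. ∎

### 4.2 Affine extractors

Affine extractors are used in [KMSY18] as hard functions for sketches. Inequality (4) transfers their hardness to protocols with a loss linear in the communication.

**Corollary 4.2.** Let $1\le k\le n$ and $0\le\beta\le1$. Suppose that $|\mathbb E_{z\in A}f(z)|\le\beta$ for every affine subspace $A$ of codimension less than $k$. Then every classical $c$-bit one-way protocol for $f^+$ has advantage at most $\beta+2c/k$ on uniform inputs.

*Proof.* We may assume $c\le k$. We have $1-\delta_j\le(1+\beta)/2$ for $j<k$. Inequality (4), whose proof applies to any protocol, gives

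$$1+\rho\le2^{c/k}(1+\beta)\le(1+c/k)(1+\beta)\le 1+\beta+2c/k.\qquad∎$$

## 5 Turnstile streaming algorithms over $\mathbb F_2$

Consider a random stream of $2n$ updates to a vector that is initially zero. The stream visits the coordinates $1,\dots,n$ in order twice, and each update adds an independent uniform bit to the current coordinate. The reduction of [KMSY18] now gives the following.

**Corollary 5.1.** Suppose that an algorithm with $s$ bits of memory computes $f$ at the end of this stream with error at most $\delta\in(0,1/2)$. Then for every $0<\epsilon\le1$, some $\mathbb F_2$-sketch of dimension at most $13s/\epsilon$ does so with error at most $(1+\epsilon)\delta$. The sketch is non-uniform: its description is not counted.

*Proof.* The two halves of the stream sum to independent uniform vectors $x$ and $y$. Alice runs the algorithm on the first half and sends its memory to Bob, who finishes the run. Hence $\mathcal D^{\to,U}_\delta(f^+)\le s$. The final vector is uniform, so Theorem 1.3 applies. ∎

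## References

- [ALMO08] A. Ambainis, D. Leung, L. Mančinska, M. Ozols. Quantum random access codes with shared randomness. arXiv:0810.2937.
- [BJL23] N. G. Boddu, R. Jain, H.-H. Lin. On relating one-way classical and quantum communication complexities. *Quantum* 7, 2023.
- [Blo16] T. F. Bloom. A quantitative improvement for Roth's theorem on arithmetic progressions. *J. London Math. Soc.* 93(3), 2016.
- [Cha02] M.-C. Chang. A polynomial bound in Freiman's theorem. *Duke Math. J.* 113(3), 2002.
- [HLY19] K. Hosseini, S. Lovett, G. Yaroslavtsev. Optimality of linear sketching under modular updates. CCC 2019. arXiv:1809.09063.
- [IMR14] R. Impagliazzo, C. Moore, A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28(1), 2014.
- [KMSY18] S. Kannan, E. Mossel, S. Sanyal, G. Yaroslavtsev. Linear sketching over $\mathbb F_2$. CCC 2018, LIPIcs 102, 8:1–8:37.
- [Lee17] J. R. Lee. Covering the large spectrum and generalized Riesz products. *SIAM J. Discrete Math.* 31(1), 2017. arXiv:1508.07109.
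- [MO09] A. Montanaro, T. Osborne. On the communication complexity of XOR functions. arXiv:0909.3392.
- [Nay99] A. Nayak. Optimal lower bounds for quantum automata and random access codes. FOCS 1999.
- [San16] S. Sanyal. One-way communication and linear sketching for uniform distribution. ECCC TR16-174, Comment 2, 2016.
- [Wil17] M. M. Wilde. *Quantum Information Theory*, 2nd edition. Cambridge University Press, 2017.

## Appendix A: Tightness of Theorem 1.3 for the address function

We use an address function that is switched on for only part of the inputs. Let $N=2^m$, and let $T\subseteq\mathbb F_2^r$ have density $\theta$. For $(s,a,z)\in\mathbb F_2^r\times\mathbb F_2^m\times\mathbb F_2^N$ define

$$f(s,a,z)=\begin{cases}(-1)^{z_a}&\text{if }s\in T,\\1&\text{otherwise.}\end{cases}$$

**Lemma A.1.** $\delta_j(f)\ge\frac\theta2\big(1-\frac jN\big)$.

*Proof.* Reveal $s$ and $a$ for free. The sketch then amounts to $j$ fixed linear forms in $z$, whose span contains at most $j$ of the coordinate forms $z_a$. For every other address, $z_a$ is uniform given all the revealed information. If also $s\in T$, the conditional error is $1/2$. ∎

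*Proof of Theorem 1.4.* Put $\eta=2\epsilon/(1+2\epsilon)$, so that $2\epsilon/3\le\eta\le\min\{2\epsilon,2/3\}$. Choose the parameters as follows:

- $\ell$ is the largest power of two not exceeding $1/(2\eta^2)$. Thus $\ell\ge1$.
- $B$ is the largest power of two not exceeding $c/2$, and $N=B\ell$.
- $r=\lceil\log\frac1{\delta\epsilon}\rceil$.
- $\theta$ is the largest multiple of $2^{-r}$ not exceeding $2\delta(1+2\epsilon)$.

Then

$$\frac c{16\eta^2}\le N\le\frac c{\epsilon^2},\qquad\delta(2+3\epsilon)\le\theta\le1.$$

*The protocol.* We use the standard majority random access code (see, e.g., [ALMO08]). Alice sends her shares of $s$ and $a$. She also splits her share of $z$ into $B$ blocks of length $\ell$ and sends the majority bit of each block, breaking ties arbitrarily.

Bob recovers $s$ and $a$. If $s\notin T$ he outputs 1. Otherwise he evaluates $f$ using the majority bit of the block containing $a$ in place of Alice's bit at position $a$.

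The address is uniform and independent of $s$ and of Alice's input. For even $\ell$, Bob's guess for her bit therefore has advantage

$$\binom\ell{\ell/2}2^{-\ell}\ge\frac1{\sqrt{2\ell}}\ge\eta.$$

For $\ell=1$ the guess is always correct. So the error is at most $\theta(1-\eta)/2\le\delta$.

The message has $r+m+B$ bits. Since $\delta\epsilon\le1/6$, the hypothesis on $c$ gives $c\ge16$, and hence $\log c\le c/4$. Therefore

$$r+m\le\log c+3\log\frac1{\delta\epsilon}\le\frac c2,$$

and the message has at most $c$ bits.

*The lower bound.* Suppose that $\delta_j(f)\le(1+\epsilon)\delta$. By Lemma A.1,

$$\frac jN\ge1-\frac{2(1+\epsilon)}{2+3\epsilon}=\frac\epsilon{2+3\epsilon}\ge\frac\eta4.$$

Thus $j\ge c/(64\eta)\ge c/(128\epsilon)$. ∎

Taking $\delta=1/4$ in Theorem 1.4 shows that Part 2 of Theorem 1.3 is also optimal up to a constant factor as $\epsilon\to0$.

**Remark A.2.** The right-hand side of Part 2 of Theorem 3.2 cannot be multiplied by any constant larger than 1. Take $r=0$, $\theta=1$ and $\delta=(1-\rho)/2$. By Lemma A.1, the sum is at least

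$$\sum_{0\le j<\rho N}\log\frac{1+\rho}{1+j/N}\ge N\int_0^\rho\log\frac{1+\rho}{1+u}\,du=\frac{N\,(\rho-\ln(1+\rho))}{\ln2}.$$

On the other hand, Alice can send her share of the address and the nearest word to her share of $z$ in a covering code of radius $\delta N$. The standard random covering bound shows that $N\Phi(\rho^2)+O_\rho(\log N)$ bits suffice. The ratio of these two quantities tends to 1 when first $N\to\infty$ and then $\rho\to0$.
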